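# Optimally Stable Algorithms for Hubs and Authorities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One changed link can make HITS reorder a constant fraction of a collection of $n$ pages. We ask how much of this instability remains if an algorithm need only come within a factor $\cos\theta$ of the objective that HITS maximizes. For every $\theta<\pi/4$ outside a discrete set, we determine the answer up to a factor of $\log^2 n$. The best possible algorithm displaces $n^{1-2/k}$ pages per link, where $k\approx\pi/\theta$ is an explicit integer. On graphs of bounded degree a constant number of pages suffices. Neither result assumes an eigengap. A deterministic version of the algorithm is rank-stable, and obeys a perturbation bound of the kind known for PageRank.

## 1. INTRODUCTION

Link analysis ranks documents using references that are incomplete and constantly changing. A ranking is therefore useful only if it survives small changes to those references.

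Ng, Zheng and Jordan [13] studied this requirement for HITS [10] and PageRank [3]. They tied the sensitivity of HITS to an eigengap, and bounded the change in PageRank by the scores of the edited pages. They also proposed two steadier algorithms, Randomized HITS and Subspace HITS. Their experiments concern rankings, but their theorems concern scores, and do not say whether the new scores still solve the problem that HITS was meant to solve.

Later results on rankings were mostly negative. Borodin, Roberts, Rosenthal and Tsaparas [2] defined rank stability, and showed that counting in-links has this property while HITS does not. Lempel and Moran [11] showed that HITS and PageRank both lack it even on authority-connected graphs. Donato, Leonardi and Tsaparas [5] proved stability of the HITS scores for a class of random graphs.

This leaves a basic question. *How stable can a ranking be, on arbitrary graphs, if its hubs and authorities must reinforce each other nearly as well as those of HITS?*

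In this paper we answer the question with upper and lower bounds whose exponents match. The exponent is a step function of the accuracy, and is always less than one. To our knowledge, no algorithm was previously known to be both accurate in this sense and rank-stable. Our algorithms combine many vectors into one score, as Subspace HITS does. In place of eigenvectors they use a nested family of vectors that can only grow when a link is added.

## 2. AN EXAMPLE

Consider a community of $d$ hubs. Each links to a common root page and to $d$ leaf pages of its own. The largest singular value of the link matrix is $\sqrt{2d}$. It falls to $\sqrt d$ if we remove either the root or the leaves. To achieve noticeably more than $1/\sqrt2$ of the optimum, a score vector must therefore use both the root and many leaves.

Now take a large constant number of these communities, only one of which has its root links. Moving those $d$ links to another community forces about $d^2\approx n$ leaves to change places. Some single link change must then displace about $\sqrt n$ pages, whatever the algorithm.

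PageRank fares worse. Let $m$ pages link to a page $v$, and let $v$ link to $w_1$. For $i=1,2$, let $w_i$ link to a group of $m$ pages, each of which links only to itself. With reset probability $\epsilon$, every page of the first group outscores every page of the second by at least $(1-\epsilon)^3/n$. Redirecting the link of $v$ to $w_2$ reverses this. An approximation with $\ell_1$ error at most $(1-\epsilon)^3/30$ can be off by half this margin on at most $n/15$ pages, so it too must displace $\Omega(n)$ pages. Similar examples appear in [11] and [8, §1.3].

Approximation thus cannot make PageRank rank-stable. We will see that it can do so for HITS, and that deeper versions of the first example are the worst case.

## 3. OVERVIEW OF HITS AND RANK STABILITY

### 3.1 Accuracy

Let $A\in\{0,1\}^{n\times n}$ be the link matrix. Give each page a hub node and an authority node, so that links become the edges of a bipartite graph $G$ on $N=2n$ nodes. Let $B$ be its adjacency matrix, and put $\sigma=\|B\|=\|A\|$. If there is a link, then $1\le\sigma\le n$ and all degrees are at most $\sigma^2$. Sums $\sum_{u\sim v}$ run over *ordered* pairs of adjacent nodes. Unmarked norms are Euclidean or spectral, and tildes mark perturbed quantities.

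A score vector $s=(h,a)\ge0$ lists the hub and authority scores. We do not normalize it. HITS maximizes
$$R(s)=s^TBs/\|s\|^2,$$
and the maximum is $\sigma$. Call $s$ **$\theta$-accurate** if $R(s)\ge\sigma\cos\theta$. Up to a rescaling of $h$ and $a$, which changes neither ranking, this says that $h^TAa\ge\sigma\cos\theta\,\|h\|\|a\|$.

Accurate scores are close to those of HITS whenever the eigengap is large. If $A^TA$ has top eigenvalues $\lambda_1>\lambda_2$ and principal eigenvector $a^*$, then $\|Aa\|^2\ge\lambda_1\cos^2\theta\,\|a\|^2$ gives
$$\sin^2\angle(a,a^*)\le\frac{\lambda_1}{\lambda_1-\lambda_2}\sin^2\theta .$$

### 3.2 Stability

The **displacement** between two score vectors is the least number of nodes whose removal leaves the hubs, and the authorities, in the same order under both, ties included. It obeys the triangle inequality, and is at most the number of scores that differ.

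A randomized algorithm uses the same seed on the original and the perturbed graph, both of which are fixed in advance. We call it $\theta$-accurate if its output is accurate for every graph and every seed.

An algorithm is **rank-stable** [2, 11] if any fixed number of link changes strictly reverses only $o(n^2)$ pairs, uniformly over graphs.

## 4. ANALYSIS OF ACCURATE ALGORITHMS

### 4.1 The optimal displacement

For $L\ge2$ put $\theta_{2L}=\pi/(2L)$, and let $\theta_{2L+1}$ be the root in $(0,\theta_{2L})$ of
$$\sin^2(L\theta)=\cos\theta. \tag{1}$$
On this interval $\sin^2(L\theta)-\cos\theta$ is increasing. It is negative at $\theta_{2L+2}$ and positive at $\theta_{2L}$. Hence the root is unique, and $\pi/4=\theta_4>\theta_5>\theta_6>\cdots$. Implied constants below may depend on $\theta$ and $k$.

**THEOREM 1.** *Let $k\ge4$ and $\theta_{k+1}<\theta<\theta_k$.*

*(a) There is a polynomial-time $\theta$-accurate algorithm for which adding or deleting any link changes $O(n^{1-2/k}\log^2n)$ scores in expectation.*

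*(b) For every $\theta$-accurate algorithm and all large $n$, some single link change causes expected displacement $\Omega(n^{1-2/k})$.*

The first few steps are shown below, with rounded endpoints.

| Fraction of the optimum, $\cos\theta$ | Pages displaced per link |
|---|---|
| 0.707 to 0.838 | $n^{1/2}$ |
| 0.838 to 0.866 | $n^{3/5}$ |
| 0.866 to 0.912 | $n^{2/3}$ |
| 0.912 to 0.924 | $n^{5/7}$ |
| 0.924 to 0.945 | $n^{3/4}$ |

As $\theta\to0$, the exponent is $1-2\theta/\pi+O(\theta^2)$. If we count the pairs whose order changes, the answer is $n^{2-2/k}$, up to the same logarithms.

The algorithm in (a) sees only the current graph. The lower bound holds on average over a sequence of changes, even for algorithms that remember their earlier answers. So memory does not improve the exponent.

The hard graphs have large degrees, and this is necessary.

**THEOREM 2.** *For every $\theta>0$ and $d$ there is a constant $C$, independent of $n$, with the following property. On graphs with in- and out-degrees at most $d$, a polynomial-time $\theta$-accurate algorithm changes at most $C$ scores per link change in expectation.*

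### 4.2 Deterministic guarantees

Displacement treats all pages alike, while the PageRank bound of [13, Theorem 3] controls the pages that carry most of the score. A bound of that kind is also compatible with accuracy. Let $p_u=s_u^2/\|s\|^2$ be the share of node $u$. For a set $S$ of pages, let $p(S)$ be the total share of their hub nodes.

**THEOREM 3.** *Let $k\ge4$ and $\theta_{k+1}<\theta<\pi/4$. There is a deterministic $\theta$-accurate algorithm, invariant under relabeling of pages, with the following properties.*

*(a) Adding a link never lowers a score.*

*(b) If the out-links of the pages in $S$ are changed arbitrarily, then*
$$\|p-\tilde p\|_1\le O(\log^3n)\,\bigl(p(S)+\tilde p(S)\bigr).$$

*(c) The scores can be rounded deterministically, keeping $\theta$-accuracy, so that $m$ link changes strictly reverse $O(m\,n^{2-1/k}\log^3n)$ pairs. The rounded algorithm is therefore rank-stable.*

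The term $\tilde p(S)$ appears because a page without links can acquire enough of them to become the dominant hub.

We prove the upper bounds in Section 5, leaving one lemma to Appendix A. Theorem 1(b) is proved in Appendix B.

## 5. TWO NEW ALGORITHMS

### 5.1 A nested family of vectors

In Section 2, a few valuable links controlled many pages of small score. We therefore impose a smallest nonzero score, and we limit the value of a single link.

Fix a resolution $\delta\in(0,1/2]$ and a budget $T\ge1$. Let $\Lambda=\{0,1,e^\delta,e^{2\delta},\dots\}$ and
$$\psi(y)=\begin{cases}y,&0\le y\le T,\\ T(1+\log(y/T)),&y>T.\end{cases}$$
Note that $\min(y,T)\le\psi(y)\le y$ and $y\psi'(y)=\min(y,T)$. For a threshold $t\ge1/2$ put $c_t=1+\log 2t$, so that $c_t\ge1$ and $c_t/t\le2$. For $x\in\Lambda^N$ define
$$Q_t(x)=\sum_{u\sim v}\psi\!\left(\frac{c_tx_ux_v}{t}\right)-c_t\|x\|^2 . \tag{2}$$

Since $\psi$ grows logarithmically, the maximizers for all $t$ lie in one finite set. For $\kappa>0$, the derivative of $\psi(\kappa yz)$ in $y$ is $\min(\kappa z,T/y)$, which is nondecreasing in $z$. Hence $Q_t$ is supermodular:
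$$Q_t(x\vee y)+Q_t(x\wedge y)\ge Q_t(x)+Q_t(y),$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. It follows that $Q_t$ has a largest maximizer, which we call $x^t$.

Write $\mu_u(x)=\sum_{v:\,v\sim u}\min(c_tx_ux_v/t,\,T)$ and $\ell=1+2\log2\sigma$. Differentiating (2) gives
$$-t\,\frac{\partial Q_t(x)}{\partial t}=D_t(x):=\Bigl(1-\frac1{c_t}\Bigr)\sum_u\mu_u(x)+\|x\|^2. \tag{3}$$
The factor $c_t$ was included in (2) to produce the last term.

**LEMMA 4.** *(i) The vector $x^t$ is nonincreasing in $t$, and nondecreasing when edges are added.*

*(ii) If $x^t\ne0$, then $R(x^t)\ge t$. In particular $t\le\sigma$ and $c_t\le\ell$.*

*(iii) If $x=x^t\neq0$, then $x_u^2\le2T\sigma^2$ and $\mu_u(x)\le2\ell x_u^2$ for all $u$. Each term $\psi(y)$ of $Q_t(x)$ is at most $\ell\min(y,T)$.*

**Proof.** (i) This is the comparison argument of Topkis [16]. Suppose that $Q$ is supermodular, that $Q'-Q$ is nondecreasing, and that $x,x'$ are the largest maximizers of $Q,Q'$. Then
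$$Q'(x\vee x')-Q'(x')\ge Q(x\vee x')-Q(x')\ge Q(x)-Q(x\wedge x')\ge0,$$
so $x\le x'$. Adding an edge adds a nondecreasing function to $Q_t$. By (3), so does lowering $t$.

(ii) For $x=x^t$ we have $0=Q_t(0)\le Q_t(x)\le(c_t/t)(x^TBx-t\|x\|^2)$.

(iii) The function $r\mapsto\psi(ye^r)$ is convex, with slope $\min(y,T)$ at $r=0$. Multiplying $x_u$ by $e^\delta$ therefore gains at least $2\delta\mu_u$ in the sum in (2). It costs $c_t(e^{2\delta}-1)x_u^2\le4\delta\ell x_u^2$. By optimality, $\mu_u\le2\ell x_u^2$.

If $x_u>1$, dividing it by $e^\delta$ loses at most $2\delta\mu_u$ and saves at least $\delta x_u^2$. Hence $x_u^2\le2\mu_u\le2T\sigma^2$. The bound $x_u^2\le2T\sigma^2$ is trivial if $x_u\le1$. Every argument of $\psi$ is now at most $4T\sigma^2$, which gives the last claim. □

At a fixed threshold, one link can change $x^t$ completely. The next lemma shows that large changes occur only on a short range of thresholds.

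**LEMMA 5.** *Let $\tilde G$ be $G$ with a set $F$ of edges added, and let $S$ be a set of nodes meeting every edge of $F$. Put $\Delta(t)=\|\tilde x^t\|^2-\|x^t\|^2\ge0$. With $\ell$ computed for $\tilde G$, every $\tau\ge1/2$ satisfies*
$$E(\tau):=\int_\tau^\infty\Delta(t)\,\frac{dt}{t}\le\min\Bigl\{2\ell T|F|,\ \ 4\ell^2\sum_{u\in S}(\tilde x_u^\tau)^2\Bigr\}.$$

**Proof.** The function $\Phi(t)=Q_t(x^t)$ is a maximum of finitely many continuous functions, and it vanishes for $t>\sigma$. By Lemma 4(i), $x^t$ is piecewise constant with finitely many pieces. So (3) gives $\Phi(\tau)=\int_\tau^\infty D_t(x^t)\,dt/t$, and likewise for $\tilde G$.

We have $\tilde x^t\ge x^t$, and each $\mu_u$ is nondecreasing in both the vector and the edge set. Thus $\tilde D_t(\tilde x^t)-D_t(x^t)\ge\Delta(t)$, and
$$E(\tau)\le\tilde\Phi(\tau)-\Phi(\tau)\le\tilde Q_\tau(\tilde x^\tau)-Q_\tau(\tilde x^\tau)=2\sum_{\{u,v\}\in F}\psi\!\left(\frac{c_\tau\tilde x^\tau_u\tilde x^\tau_v}{\tau}\right).$$
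By Lemma 4(iii), the right side is at most $2\ell T|F|$. It is also at most $2\ell\sum_{u\in S}\tilde\mu_u(\tilde x^\tau)\le4\ell^2\sum_{u\in S}(\tilde x^\tau_u)^2$. □

### 5.2 Combining the vectors

Put $P=2Tn^2$, $\beta=\delta^{-1}\log(3NP/\delta)$ and $f(t)=(2t)^\beta$.

**Sampled Threshold HITS** draws $U$ uniformly from $[0,1)$, sets $t_i=\frac12e^{\delta(i+U)}$, and returns the scores given by
$$s_u^2=P+\sum_{i\ge0}f(t_i)\,(x_u^{t_i})^2 .$$

**Averaged Threshold HITS** is deterministic, and returns the scores given by
$$s_u^2=P+\int_{1/2}^\infty(x_u^t)^2\,df(t).$$

Each $x^t$ can be found with one minimum cut. Encode $x_u$ by the bits $[x_u\ge e^{\delta j}]$, of which Lemma 4(iii) leaves $O(\delta^{-1}\log Tn)$. Then $Q_t$ is quadratic in the bits, and its quadratic coefficients are nonnegative by supermodularity. Maximizing such a function is a minimum cut problem [14]. Arcs of infinite capacity keep the bits of each node in order.

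The first algorithm needs only the $O(\delta^{-1}\log n)$ thresholds $t_i\le n$. For our parameters it therefore uses polynomially many real arithmetic operations. For the second, the jumps of $x^t$ can be located to any desired precision by bisection.

It remains to choose $T$. For a nonzero vector $y\ge0$, let $y_{\min}$ be its smallest nonzero entry. Call $y$ a **$(K,\gamma)$-witness** if
$$\sum_{u\sim v}\min\bigl(y_uy_v,\ K\sigma y_{\min}^2\bigr)\ge\gamma\sigma\|y\|^2 .$$
We call $K\sigma y_{\min}^2$ the *cap* of $y$.

**LEMMA 6.** *Suppose that $G$ has an edge and a $(K,\gamma)$-witness, that $e^{-4\delta}\gamma\ge1/2$, and that $T\ge2K(1+\log2\sigma)$. Then both algorithms always return scores with $R(s)\ge e^{-5\delta}\gamma\sigma$.*

**Proof.** Put $t_+=e^{-2\delta}\gamma\sigma$ and $t_-=e^{-4\delta}\gamma\sigma$. A witness has $\gamma\le1$, so both numbers lie in $[\sigma/2,\sigma]$. Scale the witness so that $y_{\min}=1$, and round it down to $x\in\Lambda^N$. Then
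$$\sum_{u\sim v}\min(x_ux_v,K\sigma)\ge t_+\|x\|^2.$$
Since $Tt_+/c_{t_+}\ge K\sigma$ and $\psi(y)\ge\min(y,T)$, we get $Q_{t_+}(x)\ge0$. The largest maximizer of $Q_{t_+}$ is therefore nonzero, and $\|x^t\|\ge1$ for all $t\le t_+$.

Both algorithms have the form $s_u^2=P+\int(x_u^t)^2\,d\nu(t)$ for a measure $\nu$. Since $\delta\beta\ge1$, in both cases
$$\nu([\tfrac12,t_-))\le2f(t_-),\qquad\nu([t_-,t_+])\ge e^{\delta\beta}f(t_-).$$
Let $H=\int_{t\ge t_-}\|x^t\|^2d\nu$, so that $H\ge e^{\delta\beta}f(t_-)$. As $(x_u^t)^2\le P$, the rest of $\|s\|^2$ is at most $3NPf(t_-)\le\delta H$.

Cauchy–Schwarz gives $s_us_v\ge\int_{t\ge t_-}x_u^tx_v^t\,d\nu$. Hence $s^TBs\ge t_-H$ by Lemma 4(ii), and $R(s)\ge t_-/(1+\delta)\ge e^{-5\delta}\gamma\sigma$. □

**LEMMA 7.** *Let $G$ have an edge.*

*(a) If $k\ge4$ and $\gamma<\cos\theta_{k+1}$, there is a $(CN^{1-2/k},\gamma)$-witness, where $C\ge1$ depends only on $k$ and $\gamma$.*

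*(b) If $\gamma<1$ and $\sigma\le d$, there is a $(K,\gamma)$-witness, where $K\ge1$ depends only on $d$ and $\gamma$.*

The proof is in Appendix A.

### 5.3 Stability of Sampled Threshold HITS

**Proof of Theorems 1(a) and 2.** Deletion is the reverse of addition, so suppose that one link is added. If $s_u$ changes, then some $x_u^{t_i}$ increases, and its square grows by at least $\min(1,e^{2\delta}-1)\ge2\delta$. No coordinate decreases. By Lemma 5, the expected number of changed scores is at most
$$\frac1{2\delta}\,\mathbb E\sum_{i\ge0}\Delta(t_i)=\frac{E(1/2)}{2\delta^2}\le\frac{\ell T}{\delta^2}. \tag{4}$$

For Theorem 1(a), choose $\gamma<\cos\theta_{k+1}$ and $\delta$ so that $e^{-6\delta}\gamma\ge\cos\theta$. Put
$$T=2CN^{1-2/k}(1+\log2n).$$
Lemmas 6 and 7(a) give $R(s)\ge e^\delta\sigma\cos\theta$, which also holds trivially if there are no links. The bound (4) is $O(n^{1-2/k}\log^2n)$.

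For Theorem 2 we may assume $\theta<\pi/4$. Choose $\gamma<1$ and $\delta$ so that $e^{-6\delta}\gamma\ge\cos\theta$. Since $\sigma\le d$, Lemma 7(b) lets us take $T=2K(1+\log2d)$. The bound (4) then depends only on $\theta$ and $d$. □

### 5.4 Stability of Averaged Threshold HITS

**Proof of Theorem 3.** Use the parameters chosen for Theorem 1(a). Then $R(s)\ge e^\delta\sigma\cos\theta$ and $\beta=O(\log n)$. We replace $\ell$ by its upper bound $1+2\log2n$. Part (a) follows from Lemma 4(i).

(b) Identify $S$ with its hub nodes, and suppose first that $G\subseteq\tilde G$. We have $df=\beta f\,dt/t$ and $f(t)=1+\int_{1/2}^tdf$. Exchanging the order of integration,
$$\|\tilde s\|^2-\|s\|^2=\beta\Bigl(E(\tfrac12)+\int_{1/2}^\infty E(\tau)\,df(\tau)\Bigr)\le4\beta\ell^2\sum_{u\in S}\tilde s_u^2 .$$
The inequality uses Lemma 5 and $(\tilde x_u^{1/2})^2\le P$. Since $s\le\tilde s$,
$$\|p-\tilde p\|_1\le\frac{2(\|\tilde s\|^2-\|s\|^2)}{\|\tilde s\|^2}\le8\beta\ell^2\,\tilde p(S).$$
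In general, compare each of $G$ and $\tilde G$ with their intersection, and add the two bounds.

(c) Suppose first that one link is added. If $\tilde x_u^t\ne0$, then nesting gives $\tilde s_u^2\ge P+f(t)-1\ge f(t)$. Hence
$$1-\frac{s_u^2}{\tilde s_u^2}\le\beta\int_{1/2}^\infty\bigl((\tilde x_u^t)^2-(x_u^t)^2\bigr)\frac{dt}t .$$
Put $g_u=\log s_u^2$. Sum over $u$, using Lemma 5 and $\min(1,y)\le2(1-e^{-y})$ for $y\ge0$. After $m$ link changes, the triangle inequality gives
$$\sum_u\min(1,|g_u-\tilde g_u|)\le4m\beta\ell T. \tag{5}$$

To round the scores, divide the circle $\mathbb R/\delta\mathbb Z$ into $M=\lceil n^{1/k}\rceil$ equal half-open arcs. Select the first arc that contains the fewest of the $g_u$. Call the reals congruent to its midpoint *cut points*, and round each $g_u$ down to a cut point. This multiplies $R$ by at least $e^{-\delta}$, so the result is $\theta$-accurate.

Call $u$ *exceptional* if $g_u$ lies in the arc selected for $G$, or if $|g_u-\tilde g_u|\ge\delta/(2M)$. By (5), the number of exceptional nodes is at most
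$$N/M+8Mm\beta\ell T/\delta=O(m\,n^{1-1/k}\log^3n).$$
Suppose that rounding puts $u$ strictly below $v$ in $G$. Then $g_u<\xi\le g_v$ for some cut point $\xi$. If neither node is exceptional, then $\tilde g_u<\xi<\tilde g_v$. The rounding in $\tilde G$ is monotone, so it cannot put $u$ strictly above $v$. Every reversed pair thus contains an exceptional node. □

## 6. DENSEST SUBGRAPHS AND HITS

If we restrict $x$ to $\{0,1\}^N$ and take $\psi(y)=y$, then (2) becomes the parametric problem behind the densest subgraph algorithm of Goldberg [7]. Its nested solutions form the density decomposition [6, 15]. The nesting and the use of minimum cuts come from this classical theory.

Zero-one scores approximate the top singular value only up to a logarithmic factor [9]. Unrestricted scores attain it, but are unstable. The budget $T$ interpolates between the two, and Lemma 7 finds the budget needed for a given accuracy. Its proof adapts the IMS localization method for Schrödinger operators [4]. The cap is what makes the resulting exponent sharp, and its logarithmic form in (2) preserves supermodularity.

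Counting changed outputs follows work on the sensitivity of graph algorithms [17], where random thresholds are a standard device. Liu, Velegkas, Yoshida and Zhou [12] give Lipschitz algorithms for cuts and densest subgraphs. The closest spectral results measure other costs. Adil and Saranurak [1] bound the time to maintain an approximate top eigenvector under decremental updates. Woodruff and Zhou [18] bound the movement of a low-rank subspace in Frobenius norm. Jayaram et al. [8] bound the time to maintain PageRank explicitly, and also use trees for their lower bounds.

## 7. SUMMARY

We determined how stable a ranking can be while its scores nearly maximize the HITS objective. The answer is $n^{1-2/k}$ displaced pages per link, up to a factor of $\log^2n$, and a constant when degrees are bounded. A deterministic variant is rank-stable and satisfies a PageRank-type bound without an eigengap.

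The analysis does not determine the exponent at the angles $\theta_k$ or for $\theta>\pi/4$. We do not claim that the deterministic bound is optimal. The results are asymptotic, and we have not tested the algorithms on data.

## Appendix A: Proof of the Existence of Witnesses

Let $z\ge0$ be a unit vector with $z^TBz=\sigma$, and fix a small $\zeta\in(0,1)$. Put $\Gamma=\sigma/\zeta$. Call an adjacent pair $(u,v)$ *ordinary* if

1. $z_u\le\Gamma z_v$ and $z_v\le\Gamma z_u$;
2. $z_uz_v\le1/(\zeta\sigma)$;
3. $z_u^2\ge\zeta^2/N$ and $z_v^2\ge\zeta^2/N$.

The other pairs contribute little to $\sum_{u\sim v}z_uz_v$. Those that fail condition 1 contribute at most $2\sum_u\deg(u)z_u^2/\Gamma\le2\zeta\sigma$. Those that fail condition 2 contribute at most $\zeta\sigma\sum_{u,v}z_u^2z_v^2=\zeta\sigma$. The entries with $z_u^2<\zeta^2/N$ form a vector of norm at most $\zeta$, so the pairs that fail condition 3 contribute at most $2\zeta\sigma$. Hence ordinary pairs contribute at least $(1-5\zeta)\sigma$.

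Set the entries with $z_u^2<\zeta^2/N$ to zero. We will split $z$ into nonnegative vectors $y^i$, omitting any that vanish, such that $\sum_i(y^i_u)^2=z_u^2$ and every ordinary pair satisfies
$$\sum_i\min\bigl(y^i_uy^i_v,\ K\sigma(y^i_{\min})^2\bigr)\ge\cos\alpha\cdot z_uz_v. \tag{6}$$
Sum (6) over ordinary pairs and use $\sum_i\|y^i\|^2\le1$. This shows that some $y^i$ is a $(K,(1-5\zeta)\cos\alpha)$-witness. If $\cos\alpha>\gamma$, a small enough $\zeta$ then gives the lemma.

**Proof of Lemma 7(a).** Let $\alpha=\theta_{k+1}$ and $K=CN^{1-2/k}$.

Suppose first that $\sigma\ge N^{1/k}$. The cap of $z$ is at least $K\sigma\zeta^2/N$, which is at least $1/(\zeta\sigma)$ once $C\ge\zeta^{-3}$. By condition 2, the single vector $z$ satisfies (6).

Now suppose that $\sigma<N^{1/k}$. Define $b>0$ by
$$b^2=\frac1{\zeta K\sigma^2\sin^2\alpha}.$$
Let the *depth* $j_u$ be the least integer $j\ge0$ with $z_u<b\Gamma^j$. By condition 1, the depths in an ordinary pair differ by at most one. Put
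$$\varphi_u=\min(j_u\alpha,\pi/2),\qquad y_u=z_u\sin\varphi_u,\qquad w_u=z_u\cos\varphi_u .$$
For an ordinary pair,
$$y_uy_v+w_uw_v=\cos(\varphi_u-\varphi_v)\,z_uz_v\ge\cos\alpha\cdot z_uz_v. \tag{7}$$

We must show that the caps do not spoil this bound. Since $y_{\min}\ge b\sin\alpha$, the cap of $y$ is at least $1/(\zeta\sigma)$. It therefore affects no ordinary pair. The cap of $w$ is at least $C_0K\sigma/N$, where
$$C_0=\zeta^2\min\{\cos^2(j\alpha): j\in\mathbb Z,\ 0\le j\alpha<\pi/2\}>0.$$
There are three cases.

*Case 1: $j_u+j_v\le k-1$.* With $C_1=\zeta^{-k}/\sin^2\alpha$,
$$w_uw_v\le b^2\Gamma^{k-1}=C_1\sigma^{k-3}/K.$$
This is at most the cap of $w$ provided $K^2\ge(C_1/C_0)N\sigma^{k-4}$. Since $k\ge4$, we have $N\sigma^{k-4}\le N^{2-4/k}$, so it suffices to take $C^2\ge C_1/C_0$. Then (7) gives (6).

*Case 2: $j_u+j_v\ge k$ and $k=2L$.* Both depths are at least $L$. Here $\alpha=\theta_{2L+1}$, so (1) gives
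$$y_uy_v\ge\sin^2(L\alpha)\,z_uz_v=\cos\alpha\cdot z_uz_v.$$
The vector $y$ alone gives (6).

*Case 3: $j_u+j_v\ge k$ and $k=2L+1$.* One depth is at least $L+1$. Here $(L+1)\alpha=\pi/2$, so $w_uw_v=0$, and (7) gives (6). □

**Proof of Lemma 7(b).** Choose an integer $r\ge3$ such that $\alpha=\pi/r$ has $\cos\alpha>\gamma$. For $z_u>0$ put $j_u=\lfloor\log_\Gamma z_u\rfloor$. For each integer $i$ let
$$y^i_u=\sqrt{2/r}\;z_u\sin\bigl((j_u-i)\alpha\bigr)\quad\text{if }0<j_u-i<r,$$
and let all other entries be zero. We use the identities
$$\frac2r\sum_{j=0}^{r-1}\sin^2(j\alpha)=1,\qquad\frac2r\sum_{j=0}^{r-1}\sin(j\alpha)\sin((j+1)\alpha)=\cos\alpha.$$
The first gives $\sum_i(y_u^i)^2=z_u^2$. An ordinary pair has $|j_u-j_v|\le1$, so together they give $\sum_iy^i_uy^i_v\ge\cos\alpha\cdot z_uz_v$.

The nonzero entries of each $y^i$ are within a factor $\Gamma^r/\sin\alpha$ of one another. With $K=(d/\zeta)^{2r}/\sin^2\alpha$ no product exceeds its cap, and (6) holds. □

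## Appendix B: Proof of the Lower Bound

Let $\alpha=\theta_k>\theta$ and $L=\lfloor k/2\rfloor$. We build a community whose norm falls by the factor $\cos\alpha$ when it loses either a small core or its leaves.

**A chain on the levels.** Let $\Pi$ be the following transition matrix on $\{0,\dots,L\}$. An interior state moves to each neighbor with probability $1/2$, and state $L$ moves to $L-1$. State $0$ stays put with probability $q$ and otherwise moves to $1$. For even $k$ take $q=0$. For odd $k$ we have $L\alpha<\pi/2$, and we define $q\in(0,1)$ by
$$(1-q)\cos((L-1)\alpha)=\cos\alpha\cos(L\alpha). \tag{8}$$
The *core* of $\Pi$ is state $0$ if $k$ is even, and the entry $\Pi_{00}$ if $k$ is odd.

**LEMMA 8.** *Deleting either the core or state $L$ from $\Pi$ leaves a matrix of spectral radius $\cos\alpha$.*

**Proof.** It suffices to give positive eigenvectors with eigenvalue $\cos\alpha$. With the core deleted, use $j\mapsto\cos((L-j)\alpha)$. With state $L$ deleted, use $j\mapsto\sin((L-j)\alpha)$.

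The equations at states $j\ge1$ follow from the addition formulas. For even $k$, the identity $L\alpha=\pi/2$ shows that the first function vanishes at $0$ and that the second satisfies the equation at $0$. For odd $k$, the equation at $0$ for the first function is (8). For the second, (1) and (8) give
$$\begin{aligned}
&q\sin^2(L\alpha)+(1-q)\sin((L-1)\alpha)\sin(L\alpha)\\
&\quad=q\cos\alpha+(1-q)\bigl(\cos\alpha-\cos((L-1)\alpha)\cos(L\alpha)\bigr)\\
&\quad=\cos\alpha\,\sin^2(L\alpha).
\end{aligned}$$
Dividing by $\sin(L\alpha)$ gives the required equation. □

**The graphs.** Let $\lambda$ be large. A *community* has levels $0,\dots,L$. Each node on level $j<L$ has $\lfloor\lambda^2\Pi_{j,j+1}\Pi_{j+1,j}\rfloor$ children of its own on level $j+1$.

- For even $k$, level $0$ is a single root. Its edges form the *core*.
- For odd $k$, level $0$ is a complete bipartite graph with $\lfloor q\lambda\rfloor$ nodes on each side. Its edges form the *core*.

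A community has $W=\Theta(\lambda^k)$ leaves, $O(W)$ nodes, and at most $\lambda^2$ core edges. It is bipartite, so we can make each node a page and direct all edges from one side to the other.

The number of neighbors that a node has on each level depends only on its own level. The norm of the community is therefore the spectral radius of the matrix of these counts. Divided by $\lambda$, this tridiagonal matrix has, up to $o(1)$, the same diagonal as $\Pi$ and the same products of opposite entries. These determine the eigenvalues, so the norm is $(1+o(1))\lambda$. By the same argument and Lemma 8, the norm without the core, or without the leaves, is $(\cos\alpha+o(1))\lambda$.

Take $M$ disjoint communities, where $M$ is a constant chosen below. Choose $\lambda=\Theta(n^{1/k})$ so that they fit within $n$ pages, and leave the remaining pages isolated. Let $G_i$ be the graph in which only community $i$ has its core. Put
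$$\eta=(\cos\theta-\cos\alpha)/4,\qquad\rho=\eta^2/16.$$
The next lemma shows that a small fraction of the leaves cannot replace the rest.

**LEMMA 9.** *Let $S$ be a set of at most $\rho^{L+1}W$ leaves of community $i$. Deleting the other leaves of this community from $G_i$ leaves a graph of norm at most $(\cos\alpha+\eta+o(1))\lambda$.*

**Proof.** The other communities have no core, so we need only consider community $i$. Call a node on level $j$ *rich* if at least a fraction $\rho^{L-j}$ of the leaves originally in its subtree lie in $S$, and *poor* otherwise. The rich leaves are exactly those in $S$. At most a fraction $\rho$ of the children of a poor node are rich. At most a fraction $\rho$ of level $0$ is rich, so for even $k$ the root is poor.

Remove the edges from poor parents to rich children. Their parent-to-child matrix has orthogonal rows of squared length at most $\rho\lambda^2$, so these edges form a graph of norm at most $2\sqrt\rho\,\lambda$. Also remove the core edges at rich nodes of level $0$. There are at most $2\rho\lambda^2$ of these, so their adjacency matrix has Frobenius norm at most $2\sqrt\rho\,\lambda$. The two removals change the norm by at most $4\sqrt\rho\,\lambda=\eta\lambda$.

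Consider the poor nodes all of whose ancestors are poor. No remaining edge leaves this set. It contains all remaining core edges and none of the remaining leaves. The graph has thus split into a part without leaves and a part without core, each of norm at most $(\cos\alpha+o(1))\lambda$. □

**Proof of Theorem 1(b).** For each $i$, let $s^i$ be any $\theta$-accurate vector for $G_i$, scaled to unit length. Let $S_i$ consist of the $\lfloor\rho^{L+1}W\rfloor$ highest-scoring leaves of community $i$. Let $r^i$ be the restriction of $s^i$ to the other leaves of that community. No two leaves are adjacent, so Lemma 9 gives
$$(\cos\theta-o(1))\lambda\le R(s^i)\le\bigl(\cos\alpha+\eta+2\|r^i\|+o(1)\bigr)\lambda .$$
Hence $\|r^i\|\ge\eta$ for large $n$. Some leaf of community $i$ outside $S_i$ then has squared score at least $\eta^2/W$. It follows that
$$S_i\subseteq H_i:=\{u:(s_u^i)^2\ge\eta^2/W\},\qquad|H_i|\le W/\eta^2 .$$

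Choose $S_i'\subseteq S_i$ of size $W'=\lfloor\rho^{L+1}W/2\rfloor$, consisting only of hubs or only of authorities. At least $M/2$ indices give sets of the same kind. The sets $S_j'$ are disjoint, so averaging over pairs of these indices gives $i\ne j$ with
$$|H_i\cap S_j'|+|H_j\cap S_i'|\le\frac{2W}{\eta^2(M/2-1)}.$$
Fix $M$, depending only on $\theta$ and $k$, so that this is at most $W'/2$ for large $n$.

The sets $X=S_i'\setminus H_j$ and $Y=S_j'\setminus H_i$ each have at least $W'/2=\Omega(n)$ nodes. The vector $s^i$ puts all of $X$ strictly above all of $Y$, and $s^j$ does the opposite. The displacement between them is therefore $\Omega(n)$, and they order $\Omega(n^2)$ pairs differently.

Finally, pass through $G_1,\dots,G_M$ by a fixed sequence of single link changes. This takes at most $2M\lambda^2=O(n^{2/k})$ steps. Whichever accurate vectors the algorithm returns, the triangle inequality shows that the displacements along the way sum to $\Omega(n)$. Likewise, the numbers of reordered pairs sum to $\Omega(n^2)$. Taking expectations, the average step has displacement $\Omega(n^{1-2/k})$ and reorders $\Omega(n^{2-2/k})$ pairs. □
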